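# Policy Learning with a Dimension-Free Number of Long-Term Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies that balance short-term and long-term rewards are learned from many short-term records and few long-term outcomes. Standard guarantees require the number of long-term outcomes to grow with the complexity $d$ of the policy class or the complexity $D$ of the surrogate model. We show that short-term records can pay for both. Under surrogacy and a known design, $O((d+D)/\varepsilon^2)$ records and $O(\kappa/\varepsilon^2)$ long-term outcomes suffice to evaluate all policies to accuracy $\varepsilon$. Here $\kappa$ is a chi-square measure of how much the short-term response reveals about the covariates. No model for that response is needed, and the surrogate index need not be learnable. More generally, we determine the minimax regret up to constants, jointly in both sample sizes, $d$, $D$, $\kappa$, and the strength $b$ of confounding between the two outcomes. Confounding raises the requirement to $\kappa/\varepsilon^2+\kappa b^2/\varepsilon^4$, which is still dimension-free. Unknown dropout raises it to $\kappa/\varepsilon^2+D/\varepsilon$. Our estimator adapts to $\kappa$ and $b$, and it keeps the standard guarantee when surrogacy fails.

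## 1 Introduction

Decision-makers usually know much about the immediate effects of an intervention and little about its lasting ones. A platform can log first-week behavior for millions of users while following only a small group for a year. A trial can measure biomarkers on every patient and clinical endpoints on a few. Wu et al. (2024) formalized the problem of learning a policy that balances the two kinds of reward from such data. They derived efficient estimators, showed that short-term outcomes can reduce asymptotic variance, and gave root-$n$ regret bounds for a fixed parametric policy class.

These results do not say how many long-term outcomes a study needs. Suppose there are $n$ short-term records and $m$ long-term outcomes. Maximizing a weighted or doubly robust estimate over a class of VC dimension $d$ gives regret of order $\sqrt{d/m}$. Fitting a surrogate index from a class of log-cardinality $D$, and imputing the missing outcomes, gives $\sqrt{d/n}+\sqrt{D/m}$ under surrogacy. Both approaches charge a complexity parameter to the scarce data.

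In this article, we show that this is avoidable. When the design is known and the class contains a valid index, the minimax regret for the long-term reward is of order $\min(1,\psi)$, where

$$
\psi=\sqrt{\frac dn}+\sqrt{\frac{d_{\rm eff}}m},\qquad
d_{\rm eff}=\min\Big\{d,\ D,\ \kappa+b\sqrt{\kappa m}+\frac Dn\min(m,\,D+b^2m)\Big\}. \tag{1}
$$

The parameter $\kappa$ depends only on the law of the short-term data. It stays bounded in natural examples of arbitrarily high dimension. The parameter $b$ measures confounding between the two outcomes and vanishes under Prentice's condition. Table 1 lists the consequences.

**Table 1.** Order of the number of long-term outcomes that is necessary and sufficient for regret $\varepsilon$, when $n\gtrsim(d+D)/\varepsilon^2$ and $d,D\ge\kappa(1+b^2/\varepsilon^2)$.

| Surrogate | Follow-up probabilities | Long-term outcomes |
|---|---|---|
| No valid index (known result) | known | $d/\varepsilon^2$ |
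| Prentice's condition | known | $\kappa/\varepsilon^2$ |
| Valid but confounded | known | $\kappa/\varepsilon^2+\kappa b^2/\varepsilon^4$ |
| Prentice's condition | unknown | $\kappa/\varepsilon^2+D/\varepsilon$ |

We make the following contributions.

- We introduce an estimator based on one matrix of weights, chosen to balance all policies and all candidate indices at once.
- We prove an oracle inequality that assumes no surrogacy. It covers every trade-off weight and every short-term constraint simultaneously.
- We prove that (1) is optimal in all six parameters, with no logarithmic gap.
- We determine the price of dropout that depends on the short-term outcome in an unknown way.

## 2 Related Work

**Long-term effects and policy learning.** Prentice (1989) gave the classical surrogacy condition. Chen et al. (2007) showed that confounding between the outcomes can reverse conclusions drawn from a surrogate. Athey et al. (2025) identify average effects through either a surrogate index or a surrogate weight, and Kallus and Mao (2025) compute efficiency gains without surrogacy. Yang et al. (2024) learn policies from imputed outcomes, while Saito et al. (2024) use estimated surrogate weights. The rate $\sqrt{d/m}$ is standard (Kitagawa and Tetenov, 2018; Athey and Wager, 2021).

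The closest minimax result is due to Huang et al. (2026). They study smoothness models in which the optimal rule thresholds the effect on a scalar surrogate, and show that surrogate records reduce the number of long-term outcomes needed. That number still grows with the complexity of the unknown threshold function linking the outcomes. Our model is different: the link belongs to an arbitrary class, and its complexity is also paid for by short-term records.

**Balancing weights and multi-view learning.** Kallus (2018) and Hirshberg and Wager (2021) choose weights that balance an outcome class for a given policy or functional. Replacing a kernel by one that agrees with it on product tests is the idea behind weak regularity (Frieze and Kannan, 1999).

It is known that a second view of the data can reduce label complexity (Balcan and Blum, 2010). Chi-square quantities like $\kappa$ appear in Kakade and Foster (2007), Tosh et al. (2021) and Eldowa et al. (2024). Those analyses take the relevant correlation structure or conditional law as known, or as accurately learned.

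We assume neither. The new elements here are the joint balancing of all policies, the correction for confounding, and the exact trade-off between the two sample sizes.

## 3 Problem Formulation

### 3.1 Notation and Setup

**Notation.** A unit has covariates $X$, a treatment $A\in\{0,1\}$, a short-term outcome $S=S(A)$ and a long-term outcome $Y=Y(A)\in[0,1]$. Both $X$ and $S$ take values in standard Borel spaces, so $S$ may be an entire activity log. The short-term reward is $u(S)\in[0,1]$ for a known function $u$.

**Setup.** We observe $n$ independent copies of $(X,A,S,R,RY)$, where $R$ indicates that $Y$ is recorded. We are given two classes:

- a countable class $\Pi$ of policies $\pi:\mathcal X\to\{0,1\}$, of VC dimension at most $d\ge1$;
- a class $\mathcal F$ of candidate indices $f:\mathcal S\to[0,1]$, with $\log|\mathcal F|\le D$ and $D\ge1$.

Section 7 discusses infinite $\mathcal F$.

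### 3.2 Formulation

We measure rewards relative to treating no one. For a bounded function $h$, let

$$
\tau_h(x)=\mathbb E[h(S(1))-h(S(0))\mid X=x],\qquad \theta_h(\pi)=\mathbb E[\pi(X)\tau_h(X)].
$$

Define $\tau_y$ and $\theta_y$ in the same way from $Y(1)-Y(0)$, and put $\theta_s=\theta_u$. Following Wu et al. (2024), the goal is to maximize $\theta_s+\lambda\theta_y$ for a weight $\lambda\ge0$, or to maximize $\theta_y$ subject to $\theta_s\ge\alpha$. The regret for the first goal is

$$
\mathrm{Reg}_\lambda(\pi)=\sup_{\pi'\in\Pi}(\theta_s+\lambda\theta_y)(\pi')-(\theta_s+\lambda\theta_y)(\pi).
$$

We write $\|\theta\|_\Pi=\sup_{\pi\in\Pi}|\theta(\pi)|$.

## 4 Optimal Policy and Challenges

### 4.1 Optimal Policy

Uniform evaluation solves both problems, even when the set of attainable rewards is not convex.

**Lemma 4.1.** *Suppose $\|\hat\theta_s-\theta_s\|_\Pi\le\varepsilon_s$ and $\|\hat\theta_y-\theta_y\|_\Pi\le\varepsilon_y$.*

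*(a) For every $\lambda\ge0$, a maximizer of $\hat\theta_s+\lambda\hat\theta_y$ has regret at most $2\varepsilon_s+2\lambda\varepsilon_y$.*

*(b) For every feasible $\alpha$, a maximizer $\hat\pi$ of $\hat\theta_y$ subject to $\hat\theta_s\ge\alpha-\varepsilon_s$ satisfies*

$$
\theta_s(\hat\pi)\ge\alpha-2\varepsilon_s,\qquad \theta_y(\hat\pi)\ge\sup\{\theta_y(\pi):\pi\in\Pi,\ \theta_s(\pi)\ge\alpha\}-2\varepsilon_y .
$$

Inverse probability weighting estimates $\theta_s$ uniformly at rate $\sqrt{d/n}$. The task is therefore to estimate $\theta_y$.

### 4.2 Challenges

Three obstacles arise when long-term outcomes are scarce.

- If $m\ll\min(d,D)$, these outcomes are in general too few to learn either a good policy or a good index by themselves.
- The conditional law of $S$ is unrestricted, so no sample size guarantees an accurate estimate of it.
- Regressing $Y$ on $S$ may target the wrong index, because the two outcomes may be confounded.

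## 5 Identifiability

We use the assumptions of Wu et al. (2024) in quantitative form, with known design probabilities. Section 6.3 treats unknown ones.

**Assumption 5.1 (Treatment assignment).** $(S(a),Y(a))\perp A\mid X$ for $a=0,1$. The propensity score $e(x)=\mathbb P(A=1\mid X=x)$ is known and lies in $[\eta,1-\eta]$.

**Assumption 5.2 (Follow-up).** $R\perp Y\mid X,A,S$. The selection score $r=\mathbb P(R=1\mid X,A,S)$ is known and at least $m/n$, where $1\le m\le n$.

Put $B=1/\eta$ and

$$
H=\frac A{e(X)}-\frac{1-A}{1-e(X)}.
$$

Then $|H|\le B$, $\tau_h(X)=\mathbb E[Hh(S)\mid X]$ and $\tau_y(X)=\mathbb E[HY\mid X]$. The constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\eta$.

Let $g(s)=\mathbb E[Y\mid S=s]$. We describe an index $f$ by two numbers:

$$
\Delta(f)=\|\theta_y-\theta_f\|_\Pi,\qquad b(f)=\|g-f\|_{L^2(P_S)}.
$$

We call $f$ *valid* if $\Delta(f)=0$. Prentice's condition, in the form $\mathbb E[Y\mid X,A,S]=f(S)$, gives $\Delta(f)=b(f)=0$.

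Validity is weaker. If $Y=f(S)+U$ and $\mathbb E[U\mid X,A]$ does not depend on $A$, then $f$ is valid however strongly $U$ and $S$ are associated. In that case $b(f)=\|\mathbb E[U\mid S]\|_2$ measures the confounding behind the surrogate paradox.

Finally, define

$$
w(x,\cdot)=\frac{d(P_{S\mid X=x,A=1}-P_{S\mid X=x,A=0})}{dP_S},\qquad \chi^2=\iint w^2\,dP_X\,dP_S,
$$

with $\chi^2=\infty$ if the derivative does not exist. Throughout, $\kappa$ is any number with $\kappa\ge\max(4,\chi^2)$.

**Proposition 5.3 (Kernel representation).** *If $\chi^2<\infty$, then for bounded $h$ and almost all $x$ and $s$,*

$$
\tau_h(x)=\int w(x,s')h(s')\,dP_S(s'),\qquad \int|w(x',s)|\,dP_X(x')\le B .
$$

Under Prentice's condition this gives $\tau_y(x)=\mathbb E[w(x,S)Y]$. If $w$ were known, an average over $m$ outcomes would estimate $\tau_y$ with integrated squared error at most $\kappa/m$. We cannot estimate $w$, but we can find a substitute that $\Pi$ and $\mathcal F$ cannot distinguish from it.

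## 6 Policy Learning with Few Long-Term Outcomes

### 6.1 Estimation of the Long-Term Reward

Keep each recorded outcome with probability $m/(nr)$. The kept outcomes are then observed completely at random, at rate $m/n$.

Split the units into four blocks of size $\lfloor n/4\rfloor$. In each of blocks 1, 3 and 4, choose $\lfloor m/10\rfloor$ kept units at random and call them *labeled*. If $m<64$ or there are too few kept units, output zero. In the three steps below and in Proposition 6.1, we write $n$ and $m$ for these reduced sizes.

**Step 1: pilot.** Let $\hat f$ be the least squares fit of $Y$ over $\mathcal F$ on the labeled units of block 1. It need not be accurate.

**Step 2: joint balancing.** From block 2, compute

$$
\hat\theta_h(\pi)=\frac1n\sum_{i=1}^n\pi(X_i)H_ih(S_i),
$$

and set $\hat\theta_s=\hat\theta_u$. Let $S'_1,\dots,S'_N$ be the short-term outcomes of block 3, which we call the *pool*. Here $N=n$; Section 6.3 uses a smaller pool. Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ be the inner product and norm given by averaging over the pool.

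For a matrix $\Omega\in\mathbb R^{n\times N}$ with rows $\Omega_i$, put

$$
a_\pi=\frac1n\sum_i\pi(X_i)\Omega_i,\qquad \|\Omega\|^2=\frac1n\sum_i\|\Omega_i\|_N^2 .
$$

For a sufficiently large constant $C_0$, solve the convex program

$$
\begin{aligned}
\Lambda=\min_{t\ge0,\ \Omega}\quad& t+\|\Omega\|/\sqrt m\\
\text{subject to}\quad&|\langle a_\pi,h\rangle_N-\hat\theta_h(\pi)|\le t+C_0\Big(\sqrt{\tfrac dn}+\|h\|_N\sqrt{\tfrac DN}+\tfrac DN\Big)\\
&\text{for all }\pi\in\Pi,\ h\in\mathcal F-\hat f .
\end{aligned}\tag{2}
$$

The program does not see which pool units are labeled. With $L$ the set of those units and $\Omega$ a solution, define

$$
\Gamma_i=\frac1m\sum_{j\in L}\Omega_{ij}\{Y'_j-\hat f(S'_j)\},\qquad
T(\pi)=\hat\theta_{\hat f}(\pi)+\frac1n\sum_i\pi(X_i)\Gamma_i .
$$

**Proposition 6.1 (Joint balancing).** *Suppose $m\le N\le n$, $\kappa\le n$ and $D\le N$. Then $\mathbb E\Lambda\lesssim\sqrt{\kappa/m}$. For every $f\in\mathcal F$, the remainder*

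$$
\mathcal E_f=\sup_{\pi\in\Pi}\big|T(\pi)-\theta_f(\pi)-\langle a_\pi,g-f\rangle_N\big|
$$

*satisfies*

$$
\mathbb E\,\mathcal E_f\lesssim\sqrt{\frac dn}+\sqrt{\frac\kappa m}+\sqrt{\frac DN}\,\min\Big\{1,\ b(f)+\sqrt{\frac Dm}\Big\}.
$$

Under Prentice's condition, $T$ is already the estimator we want. Under confounding it has the bias $\langle a_\pi,g-f\rangle_N$. This bias is Lipschitz in $a_\pi$, so it is enough to measure it on a net of policies.

**Step 3: correction.** Let $\tilde\theta(\pi)$ be the average of $\pi(X)HY$ over the labeled units of block 4. Let $\bar k$ be the least $k\ge0$ with $4^k\ge d$. For $0\le k\le\bar k$, define a set $\Pi_k$ and an estimator $T_k$ as follows.

(i) If $k<\bar k$ and $4^k<D$, let $\Pi_k$ be a maximal set of policies whose vectors $a_\pi$ are more than $2^{-k}\|\Omega\|$ apart in $\|\cdot\|_N$. Let $p_k\pi$ be the member nearest to $\pi$ in this distance, with a fixed rule for ties. Set
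$$T_k(\pi)=T(\pi)-T(p_k\pi)+\tilde\theta(p_k\pi).$$

(ii) If $k<\bar k$ and $4^k\ge D$, let $\Pi_k$ consist of one maximizer of $|\hat\theta_f-\hat\theta_{f'}|$ for each pair $f,f'\in\mathcal F$. Set $T_k=\hat\theta_{\tilde f}$, where $\tilde f$ minimizes $\|\hat\theta_f-\tilde\theta\|_{\Pi_k}$ over $\mathcal F$.

(iii) If $k=\bar k$, let $\Pi_k=\Pi$ and $T_k=\tilde\theta$.

Put $\rho_k=C_12^k/\sqrt m$ for a sufficiently large constant $C_1$. To obtain $\hat\theta_y(\pi)$, start from $0$ and project successively onto the intervals $T_k(\pi)\pm2\rho_k$ for $k=0,\dots,\bar k$. Finally project onto $[-1,1]$.

Case (ii) is the minimum distance method of Yatracos (1985). The successive projections are a form of the adaptation method of Lepskii (1991). No step uses $\kappa$, $b$ or $\Delta$.

### 6.2 Learning the Optimal Policy

**Theorem 6.2 (Oracle inequality).** *Under Assumptions 5.1 and 5.2, for every $f\in\mathcal F$,*

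$$
\mathbb E\|\hat\theta_y-\theta_y\|_\Pi\lesssim\min\Big\{1,\ \sqrt{d/m},\ \Delta(f)+\psi\Big\},
$$

*where $\psi$ is given by (1) with $b=b(f)$.*

The theorem assumes no surrogacy. If every candidate index is misleading, the estimator still attains $\sqrt{d/m}$. Policies are obtained from Lemma 4.1, and the same fit serves every $\lambda$ and $\alpha$.

To state optimality, fix $\kappa\ge4$ and $b\in[0,1]$. Let $\mathcal P$ be the set of laws that satisfy Assumptions 5.1 and 5.2, have $\chi^2\le\kappa$, and admit a valid $f\in\mathcal F$ with $b(f)\le b$. Define

$$
\mathfrak R_\lambda=\sup\ \inf_{\hat\pi}\ \sup_{P\in\mathcal P}\mathbb E_P\,\mathrm{Reg}_\lambda(\hat\pi).
$$

The outer supremum is over the sample spaces and the objects $u,e,r,\Pi,\mathcal F$ given to the learner, subject to the stated bounds.

**Theorem 6.3 (Minimax regret).** *For all $1\le m\le n$, $d,D\ge1$, $\kappa\ge4$, $b\in[0,1]$ and $\lambda\ge0$,*

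$$
\mathfrak R_\lambda\asymp\min\{1,\sqrt{d/n}\}+\lambda\min\{1,\psi\}.
$$

*For $b=0$, the same holds when $\mathcal P$ is restricted to laws satisfying Prentice's condition.*

Take $\lambda=1$ and $\varepsilon$ small. Once $n\gtrsim(d+D)/\varepsilon^2$, the number of long-term outcomes required is

$$
m\asymp\varepsilon^{-2}\min\{d,\ D,\ \kappa(1+b^2/\varepsilon^2)\},
$$

and further short-term records cannot reduce its order. Confounding is therefore free up to $b\asymp\varepsilon$. The demand on short-term records is also necessary: if $m\le D$ and $m\ll d/\varepsilon^2$, then regret $\varepsilon$ forces $n\gtrsim(d+D)/\varepsilon^2$.

### 6.3 Extension to Unknown Propensity and Selection Scores

An unknown propensity score can be estimated from short-term records alone, and the method tolerates the resulting error.

**Proposition 6.4.** *Replace $e$ by an independently fitted $\hat e\in[\eta,1-\eta]$ with $\mathbb E|\hat e(X)-e(X)|\le\varepsilon_e$. Then Theorem 6.2 holds with $\varepsilon_e+\sqrt{b(f)\varepsilon_e}$ added to its right side.*

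An unknown selection score has a different effect. Define $\mathfrak R'_\lambda$ like $\mathfrak R_\lambda$, with two changes. Prentice's condition holds for some $f\in\mathcal F$, and $r$ is an arbitrary unknown function with values in $[m/n,2m/n]$.

**Theorem 6.5 (Unknown dropout).** *If $1\le m\le n/2$ and $4\le\kappa\le\min(d,D)$, then*

$$
\mathfrak R'_\lambda\asymp\min\{1,\sqrt{d/n}\}+\lambda\min\Big\{1,\ \sqrt{\frac dn}+\sqrt{\frac\kappa m}+\frac Dm\Big\}.
$$

The upper bound uses no model for dropout, and $d$ is still paid for by short-term records. However, no number of such records removes the term $D/m$. Knowing $r$ does not change the semiparametric efficiency bound, yet it decides whether dimension-free learning is possible.

## 7 Examples

**Latent states.** Suppose $S$ is independent of $(X,A)$ given an unobserved state $J$ with $K$ values. The density of $P_{S\mid J=j}$ with respect to $P_S$ is at most $1/\mathbb P(J=j)$. Jensen's inequality gives

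$$
\chi^2\le\sum_{j}\frac{\mathbb E[\mathbb P(J=j\mid X,A=1)+\mathbb P(J=j\mid X,A=0)]}{\mathbb P(J=j)}\le BK .
$$

Under Prentice's condition, $O(K/\varepsilon^2)$ long-term outcomes suffice. The learner does not model or recover the state.

**Noisy high-dimensional responses.** Suppose $S\mid X,A\sim N(\mu(X,A),I_p)$, where $\mu$ is arbitrary and its range has Euclidean diameter at most $\delta$. For two such densities, $\int q_\mu^2/q_{\mu'}=e^{\|\mu-\mu'\|^2}$. Convexity of $z\mapsto1/z$ then gives $\chi^2\le2e^{\delta^2}$, whatever the dimensions of $X$ and $S$.

**Infinite index classes.** Replacing a class by a $1/n$-cover in the supremum norm changes $\Delta$ and $b$ by $O(1/n)$. Theorem 6.2 therefore covers Lipschitz models with $p$ bounded parameters, with $D=O(p\log n)$.

## 8 Conclusion

We determined how many long-term outcomes policy learning needs when a valid surrogate index exists. With a known design and enough short-term records, the answer is bounded in terms of $\kappa$, $b$ and $\varepsilon$ alone.

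There are three limitations. The lower bounds are worst-case over classes of the given complexity, so particular classes may be easier. The parameter $\kappa$ can be large or infinite when $S$ nearly determines $X$, and (1) then reduces to the standard rates. Finally, checking the constraints in (2) requires a joint search over $\Pi\times\mathcal F$, and we make no claim of computational efficiency.

## Appendix A. Proofs of Lemma 4.1 and Propositions 5.3 and 6.1

Besides the Hoeffding, Bernstein and bounded differences inequalities, we use three standard facts (Boucheron et al., 2013, Chapters 12 and 13). Here $P_n$ denotes an empirical measure.

**(F1) VC bound.** If $\xi$ is a function of one observation with $|\xi|\le M$, then $\mathbb E\sup_{\pi\in\Pi}|(P_n-P)(\pi\xi)|\le CM\sqrt{d/n}$.

**(F2) Talagrand's inequality.** Let $Z=\sup_\phi|(P_n-P)\phi|$ over a countable class with $|\phi|\le M$ and $\mathrm{Var}\,\phi\le\sigma^2$. With probability at least $1-e^{-x}$,
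$$Z\le2\mathbb EZ+C\big(\sigma\sqrt{x/n}+Mx/n\big).$$

**(F3) Sudakov's inequality.** If $M$ centered, jointly Gaussian variables are pairwise at least $\delta$ apart in $L^2$, then $\delta\sqrt{\log M}$ is at most $C$ times their expected maximum.

**Proof of Lemma 4.1.** Every comparator is feasible for the empirical problem. Compare it with the empirical maximizer and apply each error bound twice. ∎

**Proof of Proposition 5.3.** The first identity follows from the definition of $w$ and Assumption 5.1. For the second, every measurable $E$ satisfies

$$
\int_E\int|w|\,dP_X\,dP_S\le\sum_{a=0}^1\mathbb E\,\mathbb P(S\in E\mid X,A=a)=\mathbb E[|H|1_E(S)]\le BP_S(E).\qquad∎
$$

**Proof of Proposition 6.1.** For use in Theorem 6.5, we allow a slightly more general setting. In blocks 1 and 3, the pairs $(S,Y)$ are i.i.d. with $\mathbb E[Y\mid S]=g(S)$ and $S\sim G$, where $1/2\le dP_S/dG\le2$. The set $L$ is an independent, uniformly random $m$-subset of the pool. Write $\|\cdot\|_G$ for the $L^2(G)$ norm and $G_N$ for the empirical law of the pool.

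*The pilot.* For $f'\in\mathcal F$, the variable $(Y-f'(S))^2-(Y-g(S))^2$ is bounded by one. Its mean is $\|f'-g\|_G^2$, and its second moment is at most four times its mean. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-x}$, every such sample mean differs from its expectation by at most

$$
\tfrac12\|f'-g\|_G^2+C(D+x)/m .
$$

On this event $\|\hat f-g\|_G^2\le3\|f-g\|_G^2+C(D+x)/m$. Integrating the tail, and using that the pool is independent of $\hat f$, gives

$$
\mathbb E\|f-\hat f\|_N\lesssim\min\{1,\ b(f)+\sqrt{D/m}\}. \tag{A.1}
$$

*A feasible matrix.* Condition on $\hat f$, and let $\bar w=w\,dP_S/dG$. By Proposition 5.3,

$$
\int\bar w(x,\cdot)h\,dG=\tau_h(x),\qquad\int|\bar w(\cdot,s)|\,dP_X\le2B,\qquad\iint\bar w^2\,dP_X\,dG\le2\kappa .
$$

Define

$$
v(s)=\frac1n\sum_i|\bar w(X_i,s)|,\qquad \omega_i(s)=\bar w(X_i,s)1\{v(s)\le4B\},\qquad \alpha_\pi=\frac1n\sum_i\pi(X_i)\omega_i .
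$$

Take $\Omega^\circ_{ij}=\omega_i(S'_j)$, and let $K^2=n^{-1}\sum_i\|\omega_i\|_G^2$. Then $|\alpha_\pi|\le4B$ and $\mathbb E\|\Omega^\circ\|^2=\mathbb EK^2\le2\kappa$.

Each $h\in\mathcal F-\hat f$ has $|h|\le1$. The imbalance of $\Omega^\circ$ in (2) is the sum of

$$
\begin{aligned}
I_1&=(G_N-G)(\alpha_\pi h),\\
I_2&=G(\alpha_\pi h)-\frac1n\sum_i\pi(X_i)\tau_h(X_i),\\
I_3&=\frac1n\sum_i\pi(X_i)\{\tau_h(X_i)-H_ih(S_i)\}.
\end{aligned}
$$

Put $\delta_h=\|h\|_G\sqrt{(D+x)/N}+(D+x)/N$.

For $I_1$, condition also on block 2. For fixed $h$,

$$
\mathbb E\sup_\pi|I_1|\le\frac1n\sum_i\mathbb E|(G_N-G)(\omega_ih)|\le K/\sqrt N .
$$

Each $\alpha_\pi h$ is bounded by $4B$ and has variance at most $16B^2\|h\|_G^2$. By (F2) and a union bound over $h$, with probability at least $1-e^{-x}$ we have $|I_1|\le2K/\sqrt N+C\delta_h$ for all $\pi$ and $h$.

For $I_2$, we always have $|I_2|\le\zeta:=G(v1\{v>4B\})$. Since $\mathbb Ev(s)\le2B$, the inequality $v(s)>4B$ implies $v(s)-\mathbb Ev(s)\ge v(s)/2\ge2B$. Hence

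$$
\mathbb E\zeta\le\frac1B\int\mathrm{Var}\,v(s)\,dG(s)\le\frac{2\kappa}{Bn}.
$$

For $I_3$, the summands are centered, bounded by $2B$, and have variance at most $2B^2\|h\|_G^2$. Apply (F1), (F2), a union bound over $h$, and $N\le n$. With probability at least $1-e^{-x}$, we get $|I_3|\le C(\sqrt{d/n}+\delta_h)$ for all $\pi$ and $h$.

Finally, Bernstein's inequality shows that, with probability at least $1-e^{-x}$, all $h$ satisfy $\|h\|_G^2\le2\|h\|_N^2+C(D+x)/N$. In that case

$$
\delta_h\lesssim\|h\|_N\sqrt{D/N}+D/N+\sqrt{x/N}+x/N .
$$

Thus, for $C_0$ large enough, with probability at least $1-3e^{-x}$ the least feasible slack $t^\circ$ for $\Omega^\circ$ satisfies

$$
t^\circ\le\zeta+2K/\sqrt N+C\big(\sqrt{x/N}+x/N\big).
$$

Integrating the tail and using $4\le\kappa\le n$ and $m\le N\le n$ gives

$$
\mathbb E\Lambda\le\mathbb Et^\circ+\sqrt{2\kappa/m}\lesssim\sqrt{\kappa/m}.
$$

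*The estimation error.* Let $\mathcal G$ be generated by blocks 1 and 2 and by $S'_1,\dots,S'_N$. The solution $(t,\Omega)$ is $\mathcal G$-measurable. Given $\mathcal G$, the variables $z_j=\Omega_{ij}\{Y'_j-\hat f(S'_j)\}$ are independent of one another and of $L$. Therefore

$$
\bar\Gamma_i:=\mathbb E[\Gamma_i\mid\mathcal G]=\langle\Omega_i,g-\hat f\rangle_N .
$$

Conditioning on $L$ and using the variance formula for sampling without replacement,

$$
\mathrm{Var}(\Gamma_i\mid\mathcal G)\le\frac1{mN}\sum_j\big\{\mathrm{Var}(z_j\mid\mathcal G)+\mathbb E[z_j\mid\mathcal G]^2\big\}\le\frac{\|\Omega_i\|_N^2}m .
$$

With $h=f-\hat f$, we have the identity

$$
\begin{aligned}
T(\pi)-\theta_f(\pi)-\langle a_\pi,g-f\rangle_N={}&(\hat\theta_f-\theta_f)(\pi)+\{\langle a_\pi,h\rangle_N-\hat\theta_h(\pi)\}\\
&+\frac1n\sum_i\pi(X_i)(\Gamma_i-\bar\Gamma_i).
\end{aligned}
$$

The first term is controlled uniformly by (F1), and the second by the constraints in (2). For every policy, the third is at most $n^{-1}\sum_i|\Gamma_i-\bar\Gamma_i|$ in absolute value. This bound has conditional mean at most $\|\Omega\|/\sqrt m$. Hence

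$$
\mathbb E\,\mathcal E_f\lesssim\sqrt{d/n}+\mathbb E\Lambda+\sqrt{D/N}\;\mathbb E\|f-\hat f\|_N+D/N .
$$

Now use (A.1) and $\sqrt{D/N}\le\min(1,\sqrt{D/m})$. ∎

## Appendix B. Proofs of Theorem 6.2 and Proposition 6.4

**Proof of Theorem 6.2.** The error never exceeds 2, and the claimed bound is at least $m^{-1/2}$. We may thus assume $m\ge64$.

By the Chernoff bound, some block has too few kept units with probability at most $3e^{-m/40}\lesssim m^{-1/2}$. This event is independent of all the variables $(X,A,S,Y)$, and we condition on its complement. Passing to the reduced sizes $n,m$ changes only constants.

*The sets $\Pi_k$ are small.* Let $\gamma_1,\dots,\gamma_N$ be independent standard normal variables. The process $\pi\mapsto N^{-1/2}\sum_j\gamma_j(a_\pi)_j$ has $L^2$ distances $\|a_\pi-a_{\pi'}\|_N$. Its expected supremum is at most

$$
\frac1n\sum_i\mathbb E_\gamma\Big|N^{-1/2}\sum_j\gamma_j\Omega_{ij}\Big|\le\|\Omega\|.
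$$

By (F3), $\log|\Pi_k|\le C4^k$ in case (i). If $\Omega=0$, the set is a singleton. In case (ii), $\log|\Pi_k|\le2D\le2\cdot4^k$.

Let $\nu_k=\|\tilde\theta-\theta_y\|_{\Pi_k}$ and condition on the first three blocks. Hoeffding's inequality in cases (i) and (ii), and (F1) in case (iii), give $\mathbb E\nu_k\le C2^k/\sqrt m$. For $C_1$ large enough, the bounded differences inequality gives

$$
\mathbb P(\nu_k>\rho_k+z)\le\exp\{-4^k-mz^2/(2B^2)\},\qquad z\ge0 .
$$

So $\Xi=\max_k(\nu_k-\rho_k)_+$ satisfies $\mathbb E\Xi\lesssim m^{-1/2}$.

*Errors of the $T_k$.* Put $Q=\|\Omega\|\,\|g-f\|_N$. We claim that $\|T_k-\theta_y\|_\Pi\le\beta_k+2\nu_k$, where

$$
\beta_k=\begin{cases}2\mathcal E_f+2\Delta(f)+2^{-k}Q&\text{in case (i)},\\ 3\|\hat\theta_f-\theta_y\|_\Pi&\text{in case (ii)},\\ 0&\text{in case (iii)}.\end{cases}
$$

In case (i), write

$$
(T_k-\theta_y)(\pi)=(T-\theta_y)(\pi)-(T-\theta_y)(p_k\pi)+(\tilde\theta-\theta_y)(p_k\pi).
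$$

Maximality of $\Pi_k$ and the Cauchy–Schwarz inequality give $|\langle a_\pi-a_{p_k\pi},g-f\rangle_N|\le2^{-k}Q$, which proves the claim.

In case (ii), the definitions of $\Pi_k$ and $\tilde f$ give

$$
\|\hat\theta_{\tilde f}-\hat\theta_f\|_\Pi=\|\hat\theta_{\tilde f}-\hat\theta_f\|_{\Pi_k}\le2\|\hat\theta_f-\tilde\theta\|_{\Pi_k}\le2\|\hat\theta_f-\theta_y\|_\Pi+2\nu_k,
$$

and the triangle inequality proves the claim. Case (iii) is immediate. Note also that (F1) gives

$$
\mathbb E\|\hat\theta_f-\theta_y\|_\Pi\lesssim\Delta(f)+\sqrt{d/n}. \tag{B.1}
$$

*Successive projections.* After projection number $k$, the error is at most $\beta_k+4\rho_k+2\Xi$.

The projection of a number $z$ onto an interval lies between $z$ and any point of that interval. A projection therefore leaves an error no larger than the maximum of the previous error and the distance from $\theta_y(\pi)$ to the interval. For interval number $l$, that distance is at most $\beta_l+2\Xi$. Consequently, for all $k\le\bar k$ simultaneously,

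$$
\|\hat\theta_y-\theta_y\|_\Pi\le\max_{l\ge k}\beta_l+4\rho_k+2\Xi. \tag{B.2}
$$

*Three choices of $k$.* First, $k=\bar k$ gives expected error $\lesssim\sqrt{d/m}$.

Second, take the least $k$ with $4^k\ge\min(d,D)$. Every $l\ge k$ falls under case (ii) or (iii). By (B.1), the expected error is $\lesssim\Delta(f)+\sqrt{d/n}+\sqrt{D/m}$.

Third, take the least $k\ge0$ with $4^k\ge\min(d,Q\sqrt m)$. Then (B.2) is at most a constant times

$$
\mathcal E_f+\Delta(f)+\|\hat\theta_f-\theta_y\|_\Pi+\sqrt{Q/\sqrt m}+m^{-1/2}+\Xi .
$$

If $\kappa>n$ or $D>n$, the third entry in $d_{\rm eff}$ exceeds $m$, and the corresponding bound is trivial. Otherwise Proposition 6.1 applies with $N=n$. Since $Q/\sqrt m\le\Lambda\|g-f\|_N$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\sqrt{Q/\sqrt m}\le\sqrt{b\,\mathbb E\Lambda}\lesssim\sqrt b\,(\kappa/m)^{1/4}.
$$

The expected error is therefore at most a constant times

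$$
\Delta(f)+\sqrt{\frac dn}+\sqrt{\frac\kappa m}+\sqrt b\Big(\frac\kappa m\Big)^{1/4}+\sqrt{\frac Dn}\min\Big\{1,\ b+\sqrt{\frac Dm}\Big\}.
$$

Taking the smallest of the three bounds proves the theorem. ∎

**Proof of Proposition 6.4.** Replacing $e$ by $\hat e$ changes $H$ by at most $B^2|\hat e(X)-e(X)|$. It therefore moves $\tilde\theta$, and all $\hat\theta_h$ with $|h|\le1$, by uniform amounts of expectation at most $B^2\varepsilon_e$.

The matrix $\Omega^\circ$ remains feasible once its slack is increased by the corresponding amount. The bounds on $\mathbb E\Lambda$, $\mathbb E\mathcal E_f$, $\mathbb E\Xi$ and (B.1) each grow by at most $C\varepsilon_e$. Inequality (B.2) is unchanged, and the term $\sqrt{b\,\mathbb E\Lambda}$ grows by at most $C\sqrt{b\varepsilon_e}$. ∎

## Appendix C. Proofs of Theorems 6.3 and 6.5

In all constructions, $X$ is uniform on $\{1,\dots,k\}$ with $k\le d$, the class $\Pi$ contains all policies, and $e=1/2$. The outcome $Y$ is binary. Write $\bar A=2A-1$ and $\bar Y=2Y-1$.

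Potential outcomes are drawn from the stated conditional laws independently of $A$, so Assumption 5.1 holds. Unless stated otherwise, $u=0$ and $r=m/n$.

For $\sigma\in\{\pm1\}^k$, let $\ell_\sigma(\pi)$ be the fraction of $x$ with $\pi(x)\ne1\{\sigma_x=1\}$. If $u=0$ and $\tau_y(x)=\varepsilon\sigma_x$, then $\mathrm{Reg}_\lambda=\lambda\varepsilon\ell_\sigma$. The next two lemmas are instances of Assouad's method and the second moment method (Tsybakov, 2009).

**Lemma C.1.** *Suppose the likelihood of an observation depends on $\sigma$ only through one sign. This sign is seen with probability $p$, independently of $X$, and has conditional mean $\varepsilon\sigma_X$. If $\varepsilon\le1/2$ and $8np\varepsilon^2\le k$, then every learner has $\mathbb E\ell_\sigma(\hat\pi)\ge1/4$ when $\sigma$ is uniform.*

*Proof.* Flipping one coordinate of $\sigma$ gives a Kullback–Leibler divergence of

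$$
\frac{np}k\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{4np\varepsilon^2}k\le\frac12 .
$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Each coordinate is thus misclassified with average probability at least $1/4$. ∎

For nonempty $I\subseteq\{1,\dots,q\}$ and $z\in\{\pm1\}^q$, let $\phi_I(z)=\prod_{j\in I}z_j$.

**Lemma C.2.** *Under $P^\circ$, let an observation be $(W,O)$, with $W$ uniform on $\{\pm1\}^q$ and independent of $O$. Let $P_I$ have density $1+\xi(O)\phi_I(W)$ with respect to $P^\circ$. If $q\ge10$ and $n\mathbb E^\circ\xi^2\le q/4$, then the uniform mixture of the laws $P_I^n$ is within $1/8$ of $(P^\circ)^n$ in total variation.*

*Proof.* Orthogonality gives $\mathbb E^\circ[(1+\xi\phi_I)(1+\xi\phi_J)]=1+1\{I=J\}\mathbb E^\circ\xi^2$. The chi-square divergence of the mixture is therefore at most $e^{q/4}/(2^q-1)\le1/16$. Total variation is at most half its square root. ∎

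**Proof of Theorem 6.3.** The upper bound follows from Lemma 4.1, (F1) and Theorem 6.2. The lower bound uses three constructions.

*Construction 1: the policy class.* Take $k=\lfloor d\rfloor$ and $\varepsilon=\min\{1/2,\sqrt{k/(8n)}\}$. Let $S\in\{\pm1\}$ have conditional mean $\varepsilon\sigma_X\bar A$. Set $Y=u(S)=(1+S)/2$ and $\mathcal F=\{u\}$.

Prentice's condition holds, $\chi^2=4\varepsilon^2\le\kappa$, and $\tau_u(x)=\tau_y(x)=\varepsilon\sigma_x$. Lemma C.1, applied to $\bar AS$ with $p=1$, gives

$$
\mathfrak R_\lambda\gtrsim(1+\lambda)\min\{1,\sqrt{d/n}\}. \tag{C.1}
$$

*Construction 2: information and confounding.* Take

$$
k=\big\lfloor\min\{d,\ D,\ m,\ \max(\kappa/4,\,b\sqrt{\kappa m})\}\big\rfloor,\qquad\varepsilon=\sqrt{\frac k{8m}},\qquad\delta=\min\Big\{1,\sqrt{\frac\kappa{4k}}\Big\}.
$$

With probability $\delta$, let $S=(X,\bar A)$. Otherwise let $S$ be an independent uniform element of $\{1,\dots,k\}\times\{\pm1\}$. Given $(X,A)$, let $\bar Y$ be independent of $S$ with mean $\varepsilon\sigma_X\bar A$. Let $\mathcal F$ consist of the $2^k$ functions

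$$
f_\sigma(j,z)=\tfrac12\{1+(\varepsilon/\delta)\sigma_jz\}.
$$

If $\delta<1$, then $k>\kappa/4$, so $k\le b\sqrt{\kappa m}$ and $\varepsilon/\delta=k/\sqrt{2\kappa m}\le b$. If $\delta=1$, then $\varepsilon/\delta\le1/2$. In both cases $f_\sigma$ takes values in $[0,1]$.

Direct calculation gives

$$
\tau_y(x)=\tau_{f_\sigma}(x)=\varepsilon\sigma_x,\qquad\chi^2=4k\delta^2\le\kappa,\qquad\mathbb E[\bar Y\mid S=(j,z)]=\delta\varepsilon\sigma_jz .
$$

Thus $f_\sigma$ is valid and $b(f_\sigma)=(1-\delta^2)\varepsilon/(2\delta)\le b$. The law of $(X,A,S,R)$ does not depend on $\sigma$. Lemma C.1, applied to $\bar A\bar Y$ with $p=m/n$, gives

$$
\mathfrak R_\lambda\gtrsim\lambda\min\Big\{1,\ \sqrt{\min(d,\,D,\,\kappa+b\sqrt{\kappa m})/m}\Big\}. \tag{C.2}
$$

*Construction 3: the index class.* Assume $D\ge10$. Take $q=\lfloor D\rfloor$, $k=\lfloor d\rfloor$, $c=1/20$, and

$$
a_0=c\min\{1,\sqrt{q/m}\},\qquad a=a_0+cb,\qquad\delta=\min\Big\{c,\ c\sqrt{\frac qn},\ \frac1a\sqrt{\frac k{8m}}\Big\}.
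$$

Let $\mathcal F$ consist of the functions $f_I=(1+a\phi_I)/2$ on $\{\pm1\}^q$. Write $\omega=\delta\sigma_X\bar A$. Under $P_{\sigma,I}$, let $S$ have conditional density $1+\omega\phi_I$ with respect to the uniform law, and let

$$
\mathbb E[\bar Y\mid X,A,S]=a_0\phi_I(S)+(a-a_0)\omega .
$$

Then $S$ is marginally uniform, $\mathbb E[\omega\mid S]=\delta^2\phi_I(S)$, and $\mathbb E[\bar Y\mid X,A]=a\omega$. Consequently

$$
\tau_y(x)=\tau_{f_I}(x)=a\delta\sigma_x,\qquad\chi^2=4\delta^2,\qquad b(f_I)=\tfrac12(a-a_0)(1-\delta^2)\le b,
$$

so $P_{\sigma,I}\in\mathcal P$.

Let $P^\circ_\sigma$ give $(X,A,R,Y)$ the same law, but make $S$ uniform and independent of them. Since $\phi_I^2=1$ and $\omega^2=\delta^2$,

$$
(1+\omega\phi_I)\big[1+\bar Y\{a_0\phi_I+(a-a_0)\omega\}\big]=1+a\omega\bar Y+\phi_I\big[\omega+\bar Y\{a_0+(a-a_0)\delta^2\}\big].
$$

The observed-data likelihood ratio is therefore $1+\xi\phi_I(S)$, where

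$$
\xi=\omega\ \text{ if }R=0,\qquad\xi=\frac{\omega+\bar Y\{a_0+(a-a_0)\delta^2\}}{1+a\omega\bar Y}\ \text{ if }R=1 .
$$

In the second case $|\xi|\le2(\delta+a_0)$. Hence

$$
n\mathbb E^\circ\xi^2\le n\delta^2+8m(\delta^2+a_0^2)\le17c^2q\le q/4 .
$$

Under $P^\circ_\sigma$, Lemma C.1 applies with $\varepsilon=a\delta$ and $p=m/n$, so the average of $\ell_\sigma(\hat\pi)$ is at least $1/4$. Now apply Lemma C.2 for each $\sigma$. Since $0\le\ell_\sigma\le1$, the average under $P_{\sigma,I}$ with uniform $(\sigma,I)$ is at least $1/8$. Thus $\mathfrak R_\lambda\ge\lambda a\delta/8$, which gives

$$
\mathfrak R_\lambda\gtrsim\lambda\min\Big\{1,\ \sqrt{\frac dm},\ \sqrt{\frac Dn}\min\Big(1,\ b+\sqrt{\frac Dm}\Big)\Big\}. \tag{C.3}
$$

Here we used that $a\asymp1$ when $D\ge n$. For $D<10$, (C.3) follows from (C.1).

*Combination.* For $z,z'\ge0$ we have $\min(d,D,z+z')\le\min(d,D,z)+\min(d,z')$. So (C.1), (C.2) and (C.3) together give the stated lower bound.

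When $b=0$, we have $\delta=1$ in Construction 2 and $a=a_0$ in Construction 3. All three constructions then satisfy Prentice's condition. ∎

**Proof of Theorem 6.5.** *Upper bound.* Skip the thinning. In blocks 1 and 3, use the first $\lfloor m/10\rfloor$ units with $R=1$. Small $m$ and the event that there are too few such units are handled as in Appendix B. Let the pool consist only of the selected units of block 3, all labeled, so that $N=m$ in the reduced notation.

The law $G$ of $S$ given $R=1$ satisfies $dG/dP_S=\mathbb E[r\mid S]/\mathbb Er\in[1/2,2]$. Prentice's condition and $R\perp Y\mid X,A,S$ give $\mathbb E[Y\mid S,R=1]=f(S)=g(S)$.

If $D>N$, the claim is trivial. Otherwise $\kappa\le D\le n$, and the general form of Proposition 6.1 proved in Appendix A gives

$$
\mathbb E\|T-\theta_y\|_\Pi\lesssim\sqrt{d/n}+\sqrt{\kappa/m}+D/m .
$$

Project $T$ onto $[-1,1]$ and apply Lemma 4.1.

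*Lower bound.* Constructions 1 and 2 with $b=0$ give all terms except $D/m$, and they also cover that term when $D<10$. For $D\ge10$ we correlate the selection score with the regression function, in the manner of Robins et al. (2009).

Take $k=1$, $q=\lfloor D\rfloor$, $p=3m/(2n)\le3/4$, and $a>0$ with $a^2=\min\{1/9,\ q/(42m)\}$. Let $S=(\bar A,W)$, where $W$ is uniform on $\{\pm1\}^q$ and independent of $A$. Then $\chi^2=4$. For $\sigma\in\{\pm1\}$ and nonempty $I$, set

$$
\mathbb E[\bar Y\mid S]=\bar A\{\sigma a^2+a\phi_I(W)\},\qquad r=p\{1-\sigma a\phi_I(W)\}\in[m/n,\,2m/n].
$$

Let $\mathcal F$ be the resulting set of fewer than $2^{q+1}\le e^D$ regression functions. Prentice's condition holds and $\tau_y=\sigma a^2$.

Let $P^\circ$ make $A,W,R,Y$ independent, with $R\sim\mathrm{Bernoulli}(p)$ and the others uniform. Since

$$
(1-\sigma a\phi_I)\{1+\bar Y\bar A(\sigma a^2+a\phi_I)\}=1+\phi_I\{-\sigma a+\bar Y\bar A(a-a^3)\},
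$$

the observed-data likelihood ratio is $1+\xi\phi_I(W)$. Here $|\xi|\le2a$ if $R=1$, and $\xi=p\sigma a/(1-p)$ if $R=0$. Hence $n\mathbb E^\circ\xi^2\le7npa^2\le q/4$.

By Lemma C.2, the mixtures over $I$ for $\sigma=1$ and $\sigma=-1$ are both within $1/8$ of the same law. Every learner therefore chooses the wrong treatment with average probability at least $3/8$. Its average regret is at least $3\lambda a^2/8\gtrsim\lambda\min(1,D/m)$. ∎
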